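# How Many Variables a Statistic Must Single Out for Causal Ordering with Equal-Variance Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In nonlinear additive noise models with equal-variance Gaussian noise, the expected score Jacobian does not determine a causal order. Would richer population statistics be enough? Call a statistic *anchored* at a set of variables if orthogonal transformations of the other variables leave it unchanged. Small marginals, entries of low-order score tensors, and score information after a few deletions all have few anchors. For every DAG on $n$ nodes and every $m$, we construct two smooth models on $n+3m$ variables, one containing the DAG and the other its reversal, that agree on every statistic with fewer than $m$ anchors. Consider rules on $d$ variables that see only exact statistics with at most $k$ anchors, in any number. Their minimax expected number of violated edges lies between $\frac12\binom{d-3k-3}{2}$ and $\frac12\binom{d-2k}{2}$. The number of anchors needed to guarantee a valid order is therefore between $d/3-O(1)$ and $d/2$. These hard models have in-degree growing with $k$. A second construction, with quadratic mechanisms and in-degree two, defeats all orthogonally equivariant matrices at once on six variables, including the Fisher matrices at every isotropic noise level.

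## 1 Introduction

Take three independent pairs $U_t\to V_t$, where $V_t=U_t^2-1+\epsilon_t$ and all $U_t,\epsilon_t$ are independent standard normals. Record $X_1=U_1$ and $X_6=V_3$. Let $X_2,X_3$ be the normalized sum and difference of $U_2,V_1$, and let $X_4,X_5$ be those of $U_3,V_2$. The result is an additive noise model with unit noise variance and graph

$$1\to\{2,3\}\to\{4,5\}\to6 .$$

The three pairs are interchangeable, so the order of the middle layers comes entirely from the choice of coordinates. We will see that no matrix statistic that rotates with the data can detect this order.

Wu & Xie (2026) proposed ordering variables from one such matrix, the expected score Jacobian. Anonymous (2026) proved it insufficient, using two three-variable models, and concluded that a guarantee needs more information or a smaller model class. Their example is easy to repair: the variances of $X_1$ and $X_2$ separate the two models. This leaves many candidates for the missing information. One could add the covariance, keep the score matrices at every noise level, average higher derivatives, or perform several leaf removals exactly before switching to a fixed matrix.

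We show that even the combination of these additions gives no guarantee once the dimension is large relative to the tensor orders and the number of removals. Each addition singles out a few variables at a time and is indifferent to rotations of the rest. We call the singled-out variables *anchors*.

Theorem 3.1 develops the example above into a limit on all equivariant matrices. Our main result, Theorem 3.2, reverses an arbitrary subgraph while preserving every statistic with at most $k$ anchors, using $3k+3$ further observed variables. The direction of the subgraph is stored as a product of $k+1$ signs. Each sign can be changed by an orthogonal map of its own three coordinates, and $k$ anchors always leave one such map available.

The bound is tight up to a constant factor. Running known root and leaf criteria from both ends recovers an order with $\lfloor d/2\rfloor$ anchors (Proposition 4.1). All results are worst-case statements about exact population inputs in smooth models with equal-variance Gaussian noise.

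## 2 Model, Anchored Information, and Ordering Task

**Model.** Let $\mathcal G$ be a directed acyclic graph (DAG) on $[d]=\{1,\dots,d\}$. The class $\mathfrak M_d$ consists of the additive noise models

$$X_i=f_i(\mathbf X_{\mathrm{pa}(i)})+\epsilon_i,\qquad \epsilon_1,\dots,\epsilon_d\overset{\rm iid}{\sim}\mathcal N(0,\sigma^2),\quad\sigma^2>0,$$

in which each $f_i$ is smooth and grows at most polynomially, as does each of its derivatives. Every edge $j\to i$ must have positive *strength* $\mathbb E[(\partial_jf_i)^2]$. All variables are observed. This class is contained in that of Anonymous (2026), so our lower bounds apply there too (Appendix A.1).

Write $P$ and $p$ for the law and density of $\mathbf X$. Set $\mathbf H=-\nabla^2\log p$ and $\mathbf F=\mathbb E[\mathbf H(\mathbf X)]$, which is the Fisher matrix of $p$. Let $\mathbf F^{\mathcal S}$ be the same matrix for the marginal on $\mathcal S$, and let $p_\tau=p*\mathcal N(0,\tau^2\mathbf I)$.

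**Anchors.** For an orthogonal matrix $\mathbf O$, let $\mathbf OP$ be the law of $\mathbf{OX}$. We say that $\mathbf O$ *fixes* $\mathcal S\subseteq[d]$ if $\mathbf O\mathbf e_i=\mathbf e_i$ for all $i\in\mathcal S$. A statistic is any function $\Phi$ of the law, with values in any set; "undefined" is an allowed value. It is **anchored at $\mathcal S$** if

$$\Phi(\mathbf OP)=\Phi(P)\quad\text{for every law }P\text{ and every orthogonal }\mathbf O\text{ fixing }\mathcal S. \tag{1}$$

No continuity or finite dimensionality is assumed.

**Statistics with few anchors.** The definition covers four kinds of information.

1. *Marginals.* The law of $\mathbf X_{\mathcal S}$ is anchored at $\mathcal S$.
2. *Equivariant tensors.* An order-$r$ tensor statistic is *equivariant* if $\mathbf T(\mathbf OP)=\mathbf O^{\otimes r}\mathbf T(P)$ for all orthogonal $\mathbf O$. Each entry is anchored at its own indices. Equivariant matrices include $\mathrm{Cov}(\mathbf X)$, $\mathbf F$, and $\mathbb E[\mathbf H^j]$. They also include the averaged Jacobian and outer product of $\nabla\log p_\tau$, under either $p$ or $p_\tau$.
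3. *Sample-dependent scores.* The joint law of $\mathbf X_{\mathcal S}$ and all derivatives of $\log p_\tau$ at $\mathbf X$ along coordinates in $\mathcal S$, over all $\tau\ge0$, is anchored at $\mathcal S$. Thus the SCORE statistic $\mathrm{Var}(H_{ii})$ has one anchor (Rolland et al., 2022). The entries $\mathrm{Cov}(H_{il},H_{jl})$ that correct one Schur update have at most three (Anonymous, 2026).
4. *Deletions.* Any of these statistics, computed after marginalizing out a set $\mathcal D$, is anchored at $\mathcal S\cup\mathcal D$.

The score examples follow from the chain rule: $\mathbf OP$ has density $p(\mathbf O^\top\mathbf x)$, and isotropic smoothing commutes with $\mathbf O$. Item 4 holds because a map fixing $\mathcal D$ acts orthogonally on the remaining coordinates.

**Ordering task.** For a position map $\pi$, let $\mathrm{EV}(\pi,\mathcal G)$ count the edges $j\to i$ with $\pi(j)>\pi(i)$. An order is valid if this count is zero. A **$k$-anchor rule** is a possibly randomized rule whose only model-dependent input is a family of statistics, each anchored at some set of size at most $k$. The family may be infinite and may use every such set, so adaptive choices of anchors are included. Define

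$$\mathrm{Risk}(d,k)=\inf_{k\text{-anchor rules }\hat\pi}\ \sup_{M\in\mathfrak M_d}\mathbb E\big[\mathrm{EV}(\hat\pi,\mathcal G_M)\big].$$

We use the convention $\binom a2=0$ for $a<2$.

## 3 Few Anchors Do Not Determine an Order

We first treat matrices, for which a sparse polynomial example is enough. We then treat all statistics with a given number of anchors.

### 3.1 Identical Matrices at Every Noise Level

The opening example extends to any number of pairs. Its middle layers can then be relabeled in any order.

**Theorem 3.1 (Insufficiency of all equivariant matrices).** *Let $d=2n\ge6$. There are $(n-1)!$ models in $\mathfrak M_d$, each with $\sigma^2=1$, quadratic mechanisms, in-degree at most two, and $2d-4$ edges, such that:*

1. *their sets of valid orders are pairwise disjoint;*
2. *every equivariant matrix statistic takes the same value on all of them.*

*A rule that sees only equivariant matrices therefore succeeds with probability at most $1/(n-1)!$ on one of these models. On one of them, it also violates at least $d-4$ edges in expectation.*

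**A limit on replacing the matrix.** The models are chosen before the statistic. They defeat the covariance, $\mathbf F$, and the entire path of smoothed score matrices together. They also defeat any equivariant correction of $\mathbf F$, even one computed from the full distribution.

**Proof idea.** In the $(U,V)$ coordinates, an equivariant matrix must commute with every sign change of a $U_t$ and every permutation of the pairs. This forces its $U$–$V$ block to vanish, so it cannot record which $U$ drives which $V$. Appendix B.1 gives the proof.

### 3.2 Identical Anchored Statistics, Reversed Graphs

Third moments resolve the preceding example, because $\mathbb E[U_t^2V_s]$ reveals the pairing. The next construction hides an orientation from tensors of any prescribed order, and from all other statistics with that many anchors.

**Theorem 3.2 (Reversal by any one of $m$ triples).** *Let $\mathcal G_0$ be a DAG on $[n]$, let $m\ge1$ and $\lambda>0$, and put $d=n+3m$. There are $M_A,M_B\in\mathfrak M_d$ with $\sigma^2=1$, and a partition of $[d]\setminus[n]$ into triples $\mathcal B_1,\dots,\mathcal B_m$, such that:*

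1. *On $[n]$, the graph of $M_A$ induces $\mathcal G_0$ and the graph of $M_B$ induces its reversal. Each of these edges has strength at least $\lambda$.*
2. *For every $t\in[m]$, some orthogonal $\mathbf O_t$ fixes $[d]\setminus\mathcal B_t$ and satisfies $\mathbf O_tP_A=P_B$.*

*Consequently, the models agree on every statistic anchored at a set that misses one of the triples. In particular, they agree on every statistic with fewer than $m$ anchors.*

**What the two models share.** The anchors may include all $n$ variables whose edges are reversed, together with all but one of the triples. The agreement is exact, however strong the reversed edges are. The two joint laws still differ, and each determines a valid order.

**Proof idea.** Join two variables by a chain of Gaussian pairs whose correlations carry signs $\xi_1,\dots,\xi_m$. After conditioning on one coordinate at each junction, the covariance of the two ends depends on the signs only through their product. We choose the variances so that all successive conditional variances equal one, in an order where this product decides which end comes first (Lemma A.2). A reflection at any junction changes one sign.

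Then $m$ Gaussian roots supply the signs, and their magnitudes choose the edge of $\mathcal G_0$ to which the chain is attached. Model $M_A$ activates the chain only when the product is $+1$, and $M_B$ only when it is $-1$. Appendices B.2 and B.3 give the construction.

**Corollary 3.3 (Ordering error).** *For all $d\ge1$ and $k\ge0$,*

$$\mathrm{Risk}(d,k)\ge\frac12\binom{d-3k-3}{2}.$$

*If $d\ge3k+5$, every $k$-anchor rule returns an invalid order with probability at least $1/2$ on some model in $\mathfrak M_d$.*

**Why a few exact removals are not enough.** A uniformly random order has worst-case expected error $\frac12\binom d2$. When $k=o(d)$, no $k$-anchor rule improves on this to leading order. In particular, suppose a procedure uses only equivariant tensors of order at most $r$, taken from marginals with at most $\ell$ variables deleted. It can guarantee a valid order over $\mathfrak M_d$ only if $\ell+r\ge(d-4)/3$, even if it examines every possible deleted set.

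## 4 Ordering from Both Ends

Root selection needs one more anchor for each selected root, and leaf selection needs one more for each deleted leaf. The two sets of anchors never have to appear in the same statistic.

**Algorithm 1.** Start with $\mathcal S=\mathcal D=\varnothing$, and stop selecting when no variable remains.

1. Repeat $k$ times: add to $\mathcal S$ an index $i\notin\mathcal S$ minimizing $\mathbb E\,\mathrm{Var}(X_i\mid\mathbf X_{\mathcal S})$.
2. Repeat $k$ times: add to $\mathcal D$ an index $i\notin\mathcal S\cup\mathcal D$ minimizing $F^{[d]\setminus\mathcal D}_{ii}$.
3. List $\mathcal S$ in order of selection, then the unselected variables in uniformly random order, then $\mathcal D$ in reverse order of selection.

**Proposition 4.1 (Recovery with half of the variables).** *Algorithm 1 is a $k$-anchor rule. On every model in $\mathfrak M_d$, it violates at most $\frac12\binom{d-2k}{2}$ edges in expectation. Its order is always valid if $d\le2k+1$.*

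Both selection criteria are known; Appendix B.5 combines them. Let $k^*(d)$ be the least number of anchors that permits a guaranteed valid order on $\mathfrak M_d$. Corollary 3.3 and Proposition 4.1 give

$$\left\lfloor\frac{d-2}{3}\right\rfloor\le k^*(d)\le\left\lfloor\frac d2\right\rfloor .$$

For linear mechanisms, two anchors suffice in every dimension, because the covariance determines the graph (Chen et al., 2019).

## 5 Related Work

**Ordering from Score Information.** Precision elimination orders linear models with equal noise variances (Ghoshal & Honorio, 2018). SCORE and CaPS recompute a leaf criterion after each deletion (Rolland et al., 2022; Xu et al., 2024), while DiffAN updates or masks one learned score (Sanchez et al., 2023). Their later steps single out all deleted variables, so their full recursions are consistent with our bound. The closest result is Theorem 3.1 of Anonymous (2026), which excludes the single matrix $\mathbf F$. Our first construction borrows its centered quadratic mechanism and its exchange of labels.

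**Restricted Marginals and Moments.** Conditional variances give root-first procedures (Chen et al., 2019; Gao et al., 2020). With equal noise Fisher information and in-degree at most $q$, marginals on $q+1$ variables suffice (Kang et al., 2026). Growing in-degree is therefore unavoidable in Corollary 3.3. Budroni et al. (2016) study causal structures that limited marginals cannot distinguish. Mesters et al. (2026) show that one higher-order moment tensor cannot order a linear mean-independence model, although pairing it with the covariance breaks the symmetry. Theorem 3.2 matches all small marginals and low-order tensors simultaneously, along with statistics of the full-dimensional density.

**Symmetry and Parity Constructions.** A parity defect that can be moved away from any small marked set is the idea behind the graph construction of Cai et al. (1992). Symmetry constraints on equivariant matrices are standard in the theory of scatter functionals (Tyler et al., 2009). Equalizing triangular pivots by rotation is the geometric mean decomposition (Jiang et al., 2005). The new step here is a Gaussian family that keeps unit pivots in fixed coordinates, for every sign pattern and along a smooth path to zero coupling, while parity reverses an edge.

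## 6 Discussion and Limitations

**Worst-case scope.** Both constructions rely on exact symmetries and make no claim about generic models. The second uses smooth cutoff functions and coefficients that can grow with $m$, $n$, and $\lambda$. We do not prove it under a uniform Lipschitz bound or for mechanisms additive across parents.

**Information outside the bound.** The results restrict population inputs and do not limit procedures with unrestricted access to a sample. They also do not cover smoothing with a different noise scale in every coordinate, which can single out all $d$ variables.

**The remaining constant.** We determine $k^*(d)$ only up to an asymptotic factor of $3/2$. Its exact value remains open.

## 7 Conclusion

The failure of the expected score Jacobian is shared by every equivariant matrix, and by any collection of statistics with fewer than about $d/3$ anchors. For smooth additive noise models with equal-variance Gaussian noise and unrestricted graphs, a guaranteed order needs a statistic that singles out a constant fraction of the variables. Half of them are enough.

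## A Regularity and Supporting Results

### A.1 Regularity and Known Criteria

A set is *ancestor-closed* if it contains the parents of each of its members. The variables in such a set follow their original equations. In $\mathfrak M_d$, they are bounded by a polynomial in their noises. Their density is therefore positive and smooth, and it decays faster than any power together with all its derivatives. This gives the integrability and boundary conditions of Anonymous (2026).

**Lemma A.1 (Root and leaf criteria; cf. Gao et al., 2020; Xu et al., 2024).** *Let $M\in\mathfrak M_d$ and let $\mathcal S$ be ancestor-closed.*

1. *For $i\notin\mathcal S$, we have $\mathbb E\,\mathrm{Var}(X_i\mid\mathbf X_{\mathcal S})\ge\sigma^2$, with equality exactly when $\mathrm{pa}(i)\subseteq\mathcal S$.*
2. *For $i\in\mathcal S$, we have $F^{\mathcal S}_{ii}\ge\sigma^{-2}$, with equality exactly when $i$ has no child in $\mathcal S$.*

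*Proof.* For $i\notin\mathcal S$, the noise $\epsilon_i$ is independent of $(\mathbf X_{\mathcal S},\mathbf X_{\mathrm{pa}(i)})$. The first quantity is thus $\sigma^2+\mathbb E\,\mathrm{Var}(f_i\mid\mathbf X_{\mathcal S})$. Since $p>0$ and $f_i$ is continuous, the second term vanishes exactly when $f_i$ depends only on coordinates in $\mathcal S$.

For $i\in\mathcal S$, differentiating the factorized log density twice gives

$$\sigma^2F^{\mathcal S}_{ii}=1+\sum_{j\in\mathcal S:\ i\to j}\mathbb E\big[(\partial_if_j)^2-\epsilon_j\,\partial_i^2f_j\big].$$

The terms containing $\epsilon_j$ have mean zero by independence, and edge strengths are positive. □

### A.2 A Gaussian Chain Oriented by Parity

The next lemma contains the algebra needed for Theorem 3.2. Its parameter $w$ switches the chain on.

**Lemma A.2 (Parity chain).** *Fix $m\ge1$ and $0<\eta\le1/4$. There are nondegenerate centered Gaussian laws $Q_{w,\boldsymbol\xi}$, indexed by $w\in[0,1]$ and $\boldsymbol\xi\in\{\pm1\}^m$, for a vector*

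$$(Y_1,\dots,Y_m,\ W_1,W_2,\ Z_1,\dots,Z_m), \tag{2}$$

*and a reflection $\mathbf J$ of $\mathbb R^2$ depending only on $\eta$, with the following properties. Write $\chi=\xi_1\cdots\xi_m$.*

- *(a) The covariance is smooth in $w$. The law $Q_0=Q_{0,\boldsymbol\xi}$ does not depend on $\boldsymbol\xi$. Under it, $(W_1,W_2)$ is standard normal and independent of $(\mathbf Y,\mathbf Z)$.*
- *(b) Applying $\mathbf J$ to $(Y_t,Z_t)$ replaces $\xi_t$ by $-\xi_t$ and leaves the other parameters unchanged.*
- *(c) Use the order (2) if $\chi=1$, and exchange $W_1,W_2$ in it if $\chi=-1$. Every variable has conditional variance one given its predecessors.*
- *(d) When the later $W$ is regressed on its predecessors, the earlier $W$ has a coefficient $b(w)$ with $b(0)=0$ and $b(w)^2\ge\frac{3}{4\eta}(w^2/2)^{m+1}$.*

## B Deferred Proofs

### B.1 Proof of Theorem 3.1

*Proof.* Let $U_1,\dots,U_n,\epsilon_1,\dots,\epsilon_n$ be independent standard normals, and put $V_t=U_t^2-1+\epsilon_t$. Define $X_1=U_1$, $X_{2n}=V_n$, and

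$$X_{2t}=\frac{U_{t+1}+V_t}{\sqrt2},\qquad X_{2t+1}=\frac{U_{t+1}-V_t}{\sqrt2}\qquad(1\le t<n).$$

This is an orthogonal change of coordinates. The noises $U_1$, $(U_{t+1}\pm\epsilon_t)/\sqrt2$, and $\epsilon_n$ are independent standard normals. The mechanisms of $X_{2t},X_{2t+1}$ are $\pm(U_t^2-1)/\sqrt2$, and that of $X_{2n}$ is $U_n^2-1$. Here $U_1=X_1$, and $U_t=(X_{2t-2}+X_{2t-1})/\sqrt2$ for $t\ge2$.

We obtain a model in $\mathfrak M_d$ with layers

$$\{1\},\ \{2,3\},\ \dots,\ \{2n-2,2n-1\},\ \{2n\}$$

and all edges between consecutive layers. It has $4n-4$ edges. Permuting the labels of the $n-1$ middle layers as ordered pairs gives $(n-1)!$ models. Every node is an ancestor of all nodes in later layers, so their valid orders are disjoint.

Let $\mathbf T$ be an equivariant matrix of the original model, written in the $(U,V)$ coordinates. Then $\mathbf{OTO}^\top=\mathbf T$ for every orthogonal symmetry $\mathbf O$ of the law. The symmetry $U_t\mapsto-U_t$ forces all off-diagonal entries in the row and column of $U_t$ to vanish. Permutations of the pairs $(U_t,V_t)$ then force

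$$\mathbf T=\begin{pmatrix}\alpha\mathbf I&\mathbf 0\\ \mathbf 0&\beta\mathbf I+\beta'\mathbf 1\mathbf 1^\top\end{pmatrix}$$

for some scalars $\alpha,\beta,\beta'$. This matrix is unchanged when the $U$'s and the $V$'s are permuted separately. A relabeling $\mathbf O$ of the middle layers is such a map: it permutes $U_2,\dots,U_n$ and $V_1,\dots,V_{n-1}$. Hence $\mathbf T(\mathbf OP)=\mathbf{OT}(P)\mathbf O^\top=\mathbf T(P)$.

A rule using only such matrices has the same output law on all these models. Its success events are disjoint, so one has probability at most $1/(n-1)!$. Reversing the sequence of middle layers reverses all $4(n-2)$ edges between them. Every order violates each of these edges in exactly one of the two models. One expected count is therefore at least $2(n-2)=d-4$. □

### B.2 Proof of Lemma A.2

*Proof.* **Independent links.** Put $\theta=w^2/2$ and

$$z=\tfrac12\Big(1-\theta^2+\sqrt{(1-\theta^2)^2-4\eta^2}\Big).$$

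The radicand is at least $9/16-1/4>0$. Thus $z$ is smooth in $w$, and

$$3/8\le z<1,\qquad z(1-\theta^2-z)=\eta^2. \tag{3}$$

Set $\xi_0=1$. Take independent centered Gaussian pairs $(U_t,V_{t+1})$, $t=0,\dots,m$, with covariance

$$\begin{pmatrix}1-z&-\xi_t\theta\sqrt z\\-\xi_t\theta\sqrt z&z\end{pmatrix}\ \text{ for }t\in\{0,m\},\qquad\begin{pmatrix}1-z&-\xi_t\theta\\-\xi_t\theta&z+\theta^2\end{pmatrix}\ \text{ for }0<t<m. \tag{4}$$

By (3), each matrix has positive diagonal and determinant $\eta^2$, so it is positive definite.

Choose $c,s>0$ with $c^2+s^2=1$ and $cs=\eta$. For $1\le t\le m$, define

$$\begin{pmatrix}Y_t\\Z_t\end{pmatrix}=\begin{pmatrix}c&s\\-s&c\end{pmatrix}\begin{pmatrix}U_t/c\\V_t/s\end{pmatrix}.$$

It follows that

$$Y_t=U_t+V_t,\qquad U_t=c^2Y_t-\eta Z_t,\qquad V_t=s^2Y_t+\eta Z_t. \tag{5}$$

Let $\mathbf J$ be the map of $(Y_t,Z_t)$ induced by $U_t\mapsto-U_t$. It is $\mathrm{diag}(-1,1)$ conjugated by a fixed rotation, so it is a reflection depending only on $\eta$.

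Let $\mathbf L$ be the $m\times m$ lower bidiagonal matrix with unit diagonal and $L_{t+1,t}=-\xi_t\theta$. We use the following fact twice. If a Gaussian vector has covariance $\mathbf{AA}^\top$ with $\mathbf A$ unit lower triangular, then its successive conditional variances equal one.

**The variables $Y$.** By (4) and (5), $\mathrm{Cov}(\mathbf Y)$ is tridiagonal. Its diagonal is $(1,1+\theta^2,\dots,1+\theta^2)$ and its $(t,t+1)$ entry is $-\xi_t\theta$. This matrix is $\mathbf{LL}^\top$, which proves (c) for the $Y_t$.

**The two ends.** The variables $U_0$ and $V_{m+1}$ belong to different links and are independent. Their covariances with $\mathbf Y$ are $-\theta\sqrt z\,\mathbf e_1$ and $-\xi_m\theta\sqrt z\,\mathbf e_m$. Moreover,

$$(\mathbf L^{-1}\mathbf e_1)_t=\xi_1\cdots\xi_{t-1}\theta^{t-1},\qquad\mathbf L^{-1}\mathbf e_m=\mathbf e_m.$$

Gaussian conditioning therefore gives

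$$\mathrm{Cov}\big((U_0,V_{m+1})\mid\mathbf Y\big)=\begin{pmatrix}1-z-z\sum_{t=1}^m\theta^{2t}&-\chi z\theta^{m+1}\\-\chi z\theta^{m+1}&z(1-\theta^2)\end{pmatrix}. \tag{6}$$

Its determinant is

$$z(1-z)(1-\theta^2)-z^2(\theta^2-\theta^{2m+2})-z^2\theta^{2m+2}=z(1-\theta^2-z)=\eta^2.$$

Define

$$b=\sqrt{\frac{2z\theta^{m+1}}{\eta}}=w^{m+1}\sqrt{\frac{z}{2^m\eta}},\qquad\gamma=\sqrt{\frac{1+b+b^2/2}{z(1-\theta^2)}}.$$

Both are smooth in $w$ and independent of $\boldsymbol\xi$. Put $\tilde U=U_0/(\gamma\eta)$ and $\tilde V=\gamma V_{m+1}$. By (6), their conditional covariance matrix has determinant one, off-diagonal entry $-\chi b^2/2$, and second diagonal entry $1+b+b^2/2$. Its first diagonal entry is then

$$\frac{1+b^4/4}{1+b+b^2/2}=1-b+b^2/2.$$

Set $W_1=(\tilde V+\tilde U)/\sqrt2$ and $W_2=(\tilde V-\tilde U)/\sqrt2$. We obtain

$$\mathrm{Cov}\big((W_1,W_2)\mid\mathbf Y\big)=\begin{pmatrix}1+\frac{1-\chi}{2}b^2&b\\b&1+\frac{1+\chi}{2}b^2\end{pmatrix}.$$

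For either value of $\chi$, the earlier $W$ has conditional variance one. The later $W$ has regression coefficient $b$ on it and residual variance $1+b^2-b^2=1$. This proves (c) for the two ends. The bound $z\ge3/8$ gives (d).

**The variables $Z$.** Conditioning on $(\mathbf Y,W_1,W_2)$ is the same as conditioning on $(\mathbf Y,U_0,V_{m+1})$. Each link has determinant $\eta^2$, so the negative log density is, up to a constant,

$$\frac1{2\eta^2}\sum_{t=0}^m\Big[\mathrm{Var}(V_{t+1})\,u_t^2-2\,\mathrm{Cov}(U_t,V_{t+1})\,u_tv_{t+1}+(1-z)\,v_{t+1}^2\Big].$$

Substitute (5) and take the Hessian in the $Z$ coordinates. This conditional precision matrix is tridiagonal. Its $(t,t+1)$ entry is $-\xi_t\theta$. Its $(t,t)$ entry is $\mathrm{Var}(V_{t+1})+1-z$, which equals $1+\theta^2$ for $t<m$ and $1$ for $t=m$. It is therefore $\mathbf L^\top\mathbf L$. The conditional covariance is $\mathbf L^{-1}\mathbf L^{-\top}$, and $\mathbf L^{-1}$ is unit lower triangular. This completes (c).

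**Smoothness and signs.** The map from the links to (2) is invertible, smooth in $w$, and independent of $\boldsymbol\xi$. At $w=0$, all the $U$'s and $V$'s are independent, the signs disappear from (4), and $b=0$. This proves (a). For $1\le t\le m$, negating $U_t$ changes only $\xi_t$ in (4) and moves only $(Y_t,Z_t)$ in (2). This proves (b). □

### B.3 Proof of Theorem 3.2

*Proof.* **The two laws.** The variables are $X_1,\dots,X_n$ and the triples $\mathcal B_t=(R_t,Y_t,Z_t)$, $t\in[m]$. For each edge $e$ of $\mathcal G_0$, choose a nonzero smooth function $\psi_e:\mathbb R^m\to[0,1]$ that is even in each coordinate. Take the supports to be compact, pairwise disjoint, and disjoint from the coordinate hyperplanes. Bump functions on disjoint small balls in the positive orthant, extended evenly, have these properties.

For $\nu\in\{\pm1\}$, call $e$ *$\nu$-active* at $\mathbf r$ if $\psi_e(\mathbf r)>0$ and $\prod_t\mathrm{sign}(r_t)=\nu$. At most one edge is active at any point. Define $P_\nu$ by drawing $\mathbf R\sim\mathcal N(0,\mathbf I_m)$ and proceeding as follows, given $\mathbf R=\mathbf r$.

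- If $e=(i\to j)$ is $\nu$-active, draw $(\mathbf Y,X_i,X_j,\mathbf Z)$ from $Q_{\psi_e(\mathbf r),\,\mathrm{sign}(\mathbf r)}$. Draw the other $X$'s as independent standard normals.
- If no edge is active, draw $(\mathbf Y,\mathbf Z)$ from its marginal under $Q_0$. Draw all $X$'s as independent standard normals.

Set $P_A=P_{+1}$ and $P_B=P_{-1}$.

By Lemma A.2(a), the first case at $w=0$ equals the second, for every edge and sign pattern. Let $\boldsymbol\Sigma_0$ be this common covariance, and let $\boldsymbol\Sigma_e(w,\boldsymbol\xi)$ be the covariance in the first case. On an orthant with sign pattern $\boldsymbol\xi$ of product $\nu$, the conditional covariance is

$$\boldsymbol\Sigma_0+\sum_e\big[\boldsymbol\Sigma_e(\psi_e(\mathbf r),\boldsymbol\xi)-\boldsymbol\Sigma_0\big].$$

It equals $\boldsymbol\Sigma_0$ on the other orthants, near the coordinate hyperplanes, and outside a compact set. It is therefore smooth and positive definite on all of $\mathbb R^m$.

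**Membership in the model class.** Order the variables as $\mathbf R$, then $\mathbf Y$, then the $X$'s, then $\mathbf Z$. For $\nu=1$, list the $X$'s in a topological order of $\mathcal G_0$. For $\nu=-1$, reverse that list.

Whenever an edge is active, $\chi=\nu$, so its endpoints appear in the order required by Lemma A.2(c). The other $X$'s are independent of all remaining variables given $\mathbf R$. When no edge is active, the same conclusions hold with $w=0$. Thus every variable is Gaussian with variance one given its predecessors, and the successive residuals are independent standard normals.

Each conditional mean is linear in the preceding variables other than $\mathbf R$. Its coefficients are smooth functions of $\mathbf r$ that are constant outside a compact set. The means and their derivatives therefore have polynomial growth. Take as parents exactly the variables on which each mean depends. The density is positive, so every edge has positive strength. This gives $M_A,M_B\in\mathfrak M_d$.

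**The induced graphs.** In $M_A$, the coefficient of $X_i$ in the mean of a later $X_j$ is $b(\psi_e(\mathbf r))$ when $e=(i\to j)$ is active, and zero otherwise. The induced graph is thus $\mathcal G_0$. In $M_B$, the endpoints exchange roles. Since $\psi_e$ is even, Lemma A.2(d) shows that in either model the edge has strength

$$\tfrac12\,\mathbb E\big[b(\psi_e(\mathbf R))^2\big]\ge\frac{3}{8\eta}\,\mathbb E\Big[\big(\psi_e(\mathbf R)^2/2\big)^{m+1}\Big].$$

The last expectation is positive and does not depend on $\eta$. Choosing $\eta$ small enough proves part 1.

**The orthogonal maps.** Let $\mathbf O_t$ negate $R_t$, apply $\mathbf J$ to $(Y_t,Z_t)$, and fix all other coordinates. It preserves the law of $\mathbf R$. Let $\mathbf r'$ be $\mathbf r$ with coordinate $t$ negated. An edge $e$ is $(+1)$-active at $\mathbf r$ exactly when it is $(-1)$-active at $\mathbf r'$, and $\psi_e(\mathbf r)=\psi_e(\mathbf r')$.

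By Lemma A.2(b), the reflection carries $Q_{w,\mathrm{sign}(\mathbf r)}$ to $Q_{w,\mathrm{sign}(\mathbf r')}$. By (a) and (b), it also preserves $Q_0$. It therefore carries the conditional law of $P_A$ at $\mathbf r$ to that of $P_B$ at $\mathbf r'$. Hence $\mathbf O_tP_A=P_B$, which is part 2.

Finally, suppose $\Phi$ is anchored at a set disjoint from $\mathcal B_t$. Then $\mathbf O_t$ fixes that set, and (1) gives $\Phi(P_B)=\Phi(P_A)$. A set with fewer than $m$ elements misses some triple. □

### B.4 Proof of Corollary 3.3

*Proof.* Put $m=k+1$ and $n=d-3m$. There is nothing to prove if $n<2$. Otherwise, apply Theorem 3.2 to a complete DAG on $[n]$. A $k$-anchor rule receives identical inputs from the two models and has the same output law on both. Every order satisfies

$$\mathrm{EV}(\pi,\mathcal G_A)+\mathrm{EV}(\pi,\mathcal G_B)\ge\binom n2.$$

Taking expectations proves the risk bound. No order is valid for both models, so one success probability is at most $1/2$. □

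### B.5 Proof of Proposition 4.1

*Proof.* The statistics used by Algorithm 1 are anchored at $\mathcal S\cup\{i\}$ or $\mathcal D\cup\{i\}$. Each set has at most $k$ elements at the time of use.

Suppose $\mathcal S$ is ancestor-closed. The first node outside $\mathcal S$ in a topological order has all its parents in $\mathcal S$. By Lemma A.1(1), so does every minimizer in step 1. Thus $\mathcal S$ stays ancestor-closed.

Suppose next that $[d]\setminus\mathcal D$ is ancestor-closed. The last unselected node in a topological order has no unselected child. It has no child in $\mathcal S$ either, because $\mathcal S$ is ancestor-closed. By Lemma A.1(2), every minimizer in step 2 therefore has all its children in $\mathcal D$. Thus $[d]\setminus\mathcal D$ stays ancestor-closed.

Every edge with an endpoint in $\mathcal S\cup\mathcal D$ is consequently ordered correctly. At most $\binom{d-2k}{2}$ edges remain, and each is violated with probability $1/2$. If $d\le2k+1$, none remain. □
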